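# Minimax Rates and Posterior Contraction for Multiplicative Besov Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how accurately a product of anisotropic Besov functions can be estimated when the number of factors grows with the sample size. The factors take values in $[0,1]$, each depends on a few unknown coordinates, and all $d$ coordinates may be active. We find the minimax risk up to constants for every sample size $n$ and dimension $d$. It has three regimes and a transition at the continuity threshold $\tilde s=1/p$. Above the threshold, consistent estimation is possible exactly when $\log d=o(n)$. At or below it, consistent estimation is possible exactly when $d=o((n/\log n)^{\tilde sp})$. Thus the integrability index $p$, which is absent from the fixed-dimensional rate, governs the high-dimensional one, even when $p>2$. We also show that sparse Bayesian neural networks attain the rate adaptively in every regime, up to the factor $(\log n)^{3/2}$ known from fixed dimension.

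## 1 Introduction

Compositional structure is a standard explanation for the success of neural networks (NNs) in high dimensions. Lee, Lin, Park and Jeong [12] developed this explanation for sparse Bayesian neural networks (BNNs) and compositions of anisotropic Besov functions. Two of their leading examples are the additive function $\sum_{i\le d}g_i(x_i)$ and the multiplicative function $\prod_{i\le d}g_i(x_i)$. Their theory assigns to both the rate of a single component.

That conclusion concerns fixed $d$. In both examples the outer layer has $d$ arguments, and their cost is hidden in a constant. We ask what the product really costs. The question arises naturally when many conditions must hold at once. For instance, a system of independent components in series works with probability $\prod_i g_i(x_i)$, where $g_i(x_i)$ is the reliability of component $i$ under load $x_i$.

Counting parameters suggests $d$ times the squared error for one factor. This is correct only until $d$ reaches the reciprocal of the rate for one factor. Beyond that point the risk grows more slowly. If the Besov space lies above the continuity threshold, the risk eventually depends on $d$ only through $\log d$. Otherwise, polynomially many factors already make consistent estimation impossible.

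### 1.1 Related works and our contribution

**Frequentist works.** Schmidt-Hieber [16], Suzuki and Nitanda [17], and Yang and Fan [18] obtain rates for composite Hölder and Besov classes in fixed dimension. In growing dimension, sharp results are available for sums of low-dimensional components under exact or approximate sparsity [15, 19, 20]. Bhattacharya, Fan and Mukherjee [2] analyze NN estimators of such sums, assuming sparsity when $d\gtrsim n$.

The closest work on products concerns uniform recovery from noiseless queries, initiated by Bachmayr, Dahmen, DeVore and Grasedyck [1]. Novak and Rudolf [13] and Krieg and Rudolf [10] determine when that problem is tractable. They exploit the fact that a product of non-negligible size has few small factors. An integrated version of this observation is our starting point.

**Bayesian works.** Polson and Ročková [14] proved adaptive contraction for spike-and-slab networks over Hölder classes. Extensions cover Besov classes [11], heavy-tailed weights [4], and composite anisotropic Besov classes [12]. These results treat $d$ as a constant.

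**Our contribution.** We determine the minimax risk for multiplicative Besov functions jointly in $n$ and $d$, including its logarithmic factors. We then prove adaptive posterior contraction for networks of depth $O(\log n)$. The factors may be anisotropic, discontinuous and overlapping, and the upper bounds allow dependent covariates. Table 1 compares the settings.

*Table 1: Closest results and this study.*

| Study | Structure | Dimension | Data and loss |
|---|---|---|---|
| [2, 15, 19, 20] | Sums | Growing | Noisy, $L^2$ |
| [1, 10, 13] | Products | Growing | Noiseless queries, $L^\infty$ |
| [12, 17, 18] | Compositions, including products | Fixed | Noisy, $L^2$ |
| This work | Products | Arbitrary | Noisy, $L^2$ |

## 2 Preliminaries

### 2.1 Setup

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|_p$ for the Lebesgue $L^p$ (quasi-)norm. The map $\mathrm{clip}_A$ is the projection onto an interval $A$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters $t,s,p,q,M,\Gamma,R,\underline\sigma,\overline\sigma$ below and on the constants of the prior. They never depend on $n$ or $d$.

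**Model.** The data $\mathcal D_n$ consist of $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\xi,\qquad X\sim P_X\text{ on }[0,1]^d,\qquad \xi\sim \mathrm N(0,\sigma_0^2),$$
and $\xi$ is independent of $X$.

**Neural network.** Let $f_\theta$ be the function computed by a ReLU network with $d$ inputs, $L$ hidden layers of width $D$, and one affine output. The vector $\theta\in\mathbb R^T$ lists all weights and biases. The associated regression function is $\mathrm{clip}_{[-1,1]}\circ f_\theta$.

### 2.2 Anisotropic Besov spaces

Fix $t\in\mathbb N$, $s\in(0,\infty)^t$ and $0<p,q\le\infty$. Put $\overline s=\max_i s_i$ and $r=\lfloor\overline s\rfloor+1$. For $g$ on $[0,1]^t$, let $\Delta_h^rg(x)$ be its $r$th difference, set to zero unless $x,x+rh\in[0,1]^t$. As in [12], the seminorm of $\mathcal B^s_{p,q}$ is
$$\|g\|^*=\big\|(2^kw_k(g))_{k\ge0}\big\|_{\ell^q},\qquad w_k(g)=\sup_{|h_i|\le 2^{-k/s_i}}\|\Delta_h^rg\|_p .$$
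Two exponents will matter:
$$\alpha=\tilde s=\Big(\sum_{i=1}^t s_i^{-1}\Big)^{-1},\qquad \beta=(\alpha-1/p)_+ .$$
The first is the intrinsic smoothness. The second is its excess over the continuity threshold.

### 2.3 Multiplicative Besov spaces

Fix $M>0$ and $\Gamma\in\mathbb N$, and let
$$\mathcal G=\{g:[0,1]^t\to[0,1]\ :\ \|g\|^*\le M\}.$$
For $d\ge t$, the class $\mathcal M_d$ consists of all products
$$f(x)=\prod_{j=1}^m g_j(x_{I_j}),\qquad g_j\in\mathcal G,$$
where each $I_j$ is an ordered $t$-tuple of distinct coordinates and each coordinate occurs in at most $\Gamma$ tuples. The number $m$ and the tuples are unknown. When $t=\Gamma=1$, these are the functions $\prod_{i\le d}g_i(x_i)$.

**Remark 2.1.** The inner components in [12] take values in $[0,1]$ and satisfy $\|g\|_p+\|g\|^*\le1$, so our upper bounds apply to their products. Our lower bound holds for every $M>0$, and hence for every radius greater than one in that norm. We do not claim it at radius exactly one, where a factor close to the constant $1$ is forced to have a small seminorm.

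## 3 Main results

We impose the following assumptions.

**(A1)** $f_0\in\mathcal M_d$ and $\alpha>(1/p-1/2)_+$.

**(A2)** $P_X\le R\nu$ for a constant $R\ge1$ and a probability measure $\nu$ on $[0,1]^d$ that has a density and satisfies:

- (a) the conditional density of each coordinate given all the others lies in $[1/R,R]$;
- (b) $\mathrm{Var}_\nu\big(\sum_je_j(X_{I_j})\big)\le R\sum_j\|e_j\|_2^2$ for all pairwise disjoint $t$-tuples $I_j$ and bounded functions $e_j$.

**(A3)** $0<\underline\sigma<\sigma_0<\overline\sigma$.

The smoothness condition in (A1) is that of [12].

**Example 3.1 (Designs).** With $\nu$ uniform, (A2) is the bounded-density assumption of [12]. It also holds for independent coordinates with densities in $[1/R_0,R_0]$, although their joint density may be exponentially large.

For $t=1$, it holds for Markov chains whose initial and transition densities lie in $[1/R_0,R_0]$. Indeed, the full conditional densities lie in $[R_0^{-3},R_0^3]$. Doeblin's contraction bounds the covariance at lag $k\ge1$ by $2R_0^2(1-1/R_0)^{k-1}\|e_i\|_1\|e_{i+k}\|_1$, which gives (b).

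### 3.1 Minimax rates in multiplicative Besov spaces

Define
$$\ell=\log\big(e+d\,n^{-\alpha/(2\alpha+1)}\big),\qquad \lambda=1\wedge\frac{\ell}{n},$$
and let $\delta=\delta_{n,d}=\min\{\delta_1,\delta_2,\delta_3\}$, where
$$\delta_1=d\,\lambda^{\frac{2\alpha}{2\alpha+1}},\qquad \delta_2=\big(d^{1/p}\lambda^{\alpha}\big)^{\frac1{2\alpha+1-1/p}},\qquad \delta_3=\lambda^{\frac{\beta}{2\beta+1}} .$$

**Theorem 3.2 (Minimax rate).** *Let $\alpha>(1/p-1/2)_+$. There are constants $c,C>0$ such that the following hold for all $n\ge1$ and $d\ge t$.*

*(i) There is an estimator $\hat f$ such that, whenever (A1)–(A3) hold,*
$$\mathbb E\|\hat f-f_0\|_{L^2(P_X)}^2\le C\delta_{n,d}.$$

*(ii) If $P_X$ is uniform and (A3) holds, every estimator satisfies*
$$\sup_{f_0\in\mathcal M_d}\mathbb P\big(\|\hat f-f_0\|_2^2\ge c\,\delta_{n,d}\big)\ge\tfrac12 .$$
*This remains true when the tuples are disjoint and known.*

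*Proof.* See Appendices C.1 and C.2.

Put $d_1=\lambda^{-\alpha/(2\alpha+1)}$. Put $d_2=\lambda^{-(\beta+1)/(2\beta+1)}$ if $\beta>0$, and $d_2=\lambda^{-\alpha p}$ otherwise. Table 2 lists the regimes.

*Table 2: Order of the minimax squared risk.*

| Dimension | Risk |
|---|---|
| $d\le d_1$ | $d\,n^{-2\alpha/(2\alpha+1)}$ |
| $d_1<d\le d_2$ | $(d^{1/p}\lambda^\alpha)^{1/(2\alpha+1-1/p)}$ |
| $d>d_2$ | $\lambda^{\beta/(2\beta+1)}$, which equals $1$ if $\alpha\le1/p$ |

The following heuristic explains the formula. Write $g_j=1-u_j$. For disjoint tuples, $\int f\le\exp(-\sum_j\|u_j\|_1)$, so the hardest products have total mass $\sum_j\|u_j\|_1$ at most of order one. Suppose this mass is spread over $N$ bumps of height $a$ and volume $v$. The bumps are undetectable if $va^2\lesssim\lambda$, and they then cause squared error $Nva^2$.

For small $d$, the budget $Nva\lesssim1$ is slack. Once it binds, the squared error is of order $a$. Additional coordinates allow each factor to carry fewer and taller bumps, by an amount that depends on $p$. This stops when each factor has a single bump or the height reaches one.

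**Corollary 3.3 (Consistency threshold).** *Let $P_X$ be uniform and $d=d_n$. The minimax risk over $\mathcal M_d$ tends to zero if and only if*
$$\begin{cases}\log d=o(n),&\text{when }\alpha>1/p,\\[2pt] d=o\big((n/\log n)^{\alpha p}\big),&\text{when }(1/p-1/2)_+<\alpha\le1/p.\end{cases}$$

*Proof.* See Appendix C.3.

**Example 3.4 (The role of $p$).** Let $t=s=1$. For fixed $d$, the choices $p=\infty,2,1$ all give squared risk $n^{-2/3}$. For $d=n$, they give
$$(\log n/n)^{1/3},\qquad(\log n/n)^{1/4},\qquad 1,$$
respectively. More generally, for $t=1$, $\beta>0$ and $d=n$, the squared $L^2$ risk of the product has the order of the unsquared sup-norm risk of one factor [6].

**Example 3.5 (Rank one tensors).** Suppose $g_i:[0,1]\to[0,1]$ and $\|g_i^{(k)}\|_\infty\le M_0$. If $M_0\ge2^kk!$, uniform recovery of the product needs exponentially many noiseless queries. The hard instances in [10, 13] have factors of constant sign, so they apply here. By Theorem 3.2 with $s=k$ and $p=q=\infty$, $L^2$ error $\epsilon$ is attainable from $O(\epsilon^{-4-2/k}\log(ed))$ noisy random observations, for every fixed $M_0$.

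**Remark 3.6 (Comparison with sums).** The transition at $\alpha=1/p$ has no counterpart for bounded sums. If $|\sum_ig_i(x_i)|\le1$, the oscillations of the $g_i$ sum to at most $2$. Under the uniform design, replacing all but the $k$ most oscillating components by their means costs at most $4/k$ in squared error, whatever $p$ is. A product controls only $L^1$ norms, so arbitrarily many factors can have deep, narrow dips.

### 3.2 Posterior contraction and rate adaptation

Take depth $L=\lceil C_L\log n\rceil$. For constants $c_D,c_S>0$, draw the width and sparsity independently from
$$\pi_D(D)\propto e^{-c_DD(\log D)^3},\qquad \pi_S(S)\propto e^{-c_SS\{(\log S)^2+\log d\}},\qquad D,S\in\mathbb N .\tag{1}$$
Choose $S\wedge T$ coordinates of $\theta$ uniformly at random, draw their values independently from a slab density, and set the others to zero. The prior on $\sigma$ is independent of $\theta$. We assume:

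**(B)** The slab density is fixed, is bounded away from zero on $[-1,1]$, and has tail probabilities that decay at least exponentially. The prior on $\sigma$ is supported on $[\underline\sigma,\overline\sigma]$, where it has a fixed density bounded away from zero.

A Gaussian slab is allowed.

**Theorem 3.7 (Adaptation in growing dimension).** *Suppose that (A1)–(A3) and (B) hold, where $d$, $f_0$ and $P_X$ may vary with $n$. Let $C_L$ be sufficiently large, and suppose that*
$$\epsilon_n=\delta_{n,d}^{1/2}(\log n)^{3/2}\to0.$$
*Then, for every $C_n\to\infty$,*
$$\Pi\big(\|f-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|>C_n\epsilon_n\ \big|\ \mathcal D_n\big)\to0$$
*in probability. If $\log d\lesssim(\log n)^2$, the term $\log d$ may be omitted from (1).*

*Proof.* See Appendix C.4.

Without the term $\log d$, this is the adaptive spike-and-slab prior of [12]. That prior is therefore near-minimax, without modification, in every polynomial dimension. As in [12], the required size of $C_L$ depends on the fixed class parameters. Apart from this, the prior uses no knowledge of the smoothness, the tuples or the regime.

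## 4 Discussion

We have determined the cost of a multiplicative outer layer with arbitrarily many arguments, and shown that a sparse BNN pays this cost up to logarithms.

**Intrinsic dimensionality.** In fixed dimension, $\tilde s$ alone describes the difficulty of a multiplicative function. For $d\ge n$, the relevant quantity is $(\tilde s-1/p)_+$. Spatial inhomogeneity, which leaves the rate for one factor unchanged, then decides whether the product can be learned at all.

**Future work.** The estimator in Theorem 3.2 searches over a finite net, and we make no computational claim for it or for the posterior. Factors that change sign, and overlaps $\Gamma$ that grow with $d$, are not covered. We also do not determine the optimal logarithmic factor in Theorem 3.7.

## A Approximation of multiplicative Besov functions

### A.1 Critical scales

Define
$$a_*=\delta\vee d_1^{-1},\qquad v_*=\lambda/a_*^2,\qquad N=\delta/\lambda,\qquad \Lambda=d/(Nv_*).$$
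These are the height, volume and number of the critical bumps, and the number of available positions per bump. Note that $a_*\le1$ and $Nv_*a_*^2=\delta$.

**Lemma A.1.** *(i) If $d\le d_1$, then $\delta=\delta_1$, $\Lambda=1$ and $a_*=v_*^\alpha$. If $d>d_1$, then $a_*=\delta=\delta_2\wedge\delta_3$, $\Lambda=d\delta$, and*
$$a_*v_*^{-\alpha}\Lambda^{-1/p}=(\delta/\delta_2)^{2\alpha+1-1/p},\qquad a_*v_*^{-\beta}=(\delta/\delta_3)^{2\beta+1}.$$

*(ii) We have*
$$\lambda^{-1/(2\alpha+1)}\le v_*^{-1}\le N\le\lambda^{-1},\qquad Nv_*a_*\le1,\qquad 1\vee(e^\ell-e)\le\Lambda\le e^{3\ell}.$$

*(iii) $(d\wedge N)\log d\lesssim N\ell$.*

*Proof.* We have
$$d_1\delta_1=d/d_1,\qquad d_1\delta_2=(d/d_1)^{\vartheta},\qquad d_1\delta_3\ge1,$$
where $\vartheta=(1/p)/(2\alpha+1-1/p)$ lies in $[0,1)$ by (A1). This identifies $\delta$ and $a_*$ in each case, and (i) follows by substitution.

For (ii), the inequality $a_*\ge1/d_1$ gives $v_*\le\lambda^{1/(2\alpha+1)}$. The product $Nv_*$ equals $d$ or $1/\delta$, so it is at least one. Also $\delta\le1$ and $Nv_*a_*=\delta/a_*\le1$. By (i) and $\delta\le\delta_1$,
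$$1\vee(d/d_1)\le\Lambda\le1\vee(d/d_1)^2.$$
Since $1/n\le\lambda\le\ell/n$, we have $e^\ell-e\le d/d_1\le e^\ell\sqrt\ell$. This proves (ii).

For (iii), note that $d\le\Lambda d_1\le\Lambda v_*^{-\alpha}$. If $\Lambda>v_*^{-1/2}$, then $\log d\lesssim\log\Lambda\le3\ell$. Otherwise,
$$d\log d=N\Lambda v_*\log d\lesssim Nv_*^{1/2}\log(1/v_*)\lesssim N.\qquad\square$$

### A.2 Coding many factors under a mass constraint

Let $\mathcal Q_k$ be the partition of $[0,1]^t$ into boxes with sides $2^{-\lceil k/s_i\rceil}$. These partitions are nested, and their boxes have volume $v_k\asymp2^{-k/\alpha}$. Polynomials in this subsection have total degree less than $r$.

**Lemma A.2.** *Every $u\in\mathcal G$ has an $L^2$ expansion $u=\sum_{k\ge0}\sum_{Q\in\mathcal Q_k}P_{k,Q}1_Q$ with polynomials $P_{k,Q}$ whose sizes $a_{k,Q}=\sup_Q|P_{k,Q}|$ satisfy*
$$v_k\sum_Qa_{k,Q}\lesssim\|u\|_1,\qquad\Big(v_k\sum_Qa_{k,Q}^p\Big)^{1/p}\lesssim v_k^\alpha,\qquad\max_Qa_{k,Q}\lesssim v_k^\beta .$$

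*Proof.* Write $\|\cdot\|_{b,Q}$ for the $L^b$ quasi-norm under the uniform probability on $Q$. Let $p_0=p\wedge1$, and let $\pi_Q$ be a best polynomial approximation to $u$ in $\|\cdot\|_{p_0,Q}$. All these quasi-norms are equivalent on polynomials, uniformly in $Q$. Hence, for every polynomial $P$,
$$\sup_Q|\pi_Q-P|\lesssim\|u-P\|_{p_0,Q}.$$
It follows that $\sup_Q|\pi_Q|\lesssim\|u\|_{1,Q}\le1$ and $\|u-\pi_Q\|_{p,Q}\lesssim\inf_P\|u-P\|_{p,Q}$.

Whitney's inequality on the unit cube ([5]; [9, Appendix]) states that
$$\inf_P\|u-P\|_p^p\lesssim\int_{[-1,1]^t}\|\Delta_h^ru\|_p^p\,dh,$$
with suprema when $p=\infty$. Rescale it to each $Q\in\mathcal Q_k$ and sum. The function $U_k=\sum_Q\pi_Q1_Q$ then satisfies
$$\|u-U_k\|_p\lesssim w_k(u)\lesssim v_k^\alpha,\qquad\|U_k\|_1\lesssim\|u\|_1,\qquad\|U_k\|_\infty\lesssim1 .$$
In particular $U_k\to u$ in $L^2$. Take $P_{k,Q}=(U_k-U_{k-1})|_Q$, with $U_{-1}=0$. Norm equivalence gives the first two bounds. The second bound and $a_{k,Q}\lesssim1$ give the third. $\square$

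In the rest of Appendix A we assume $\delta<1$. Then $\lambda<1$, and so $N\ell=n\delta$. The next lemma adapts levelwise quantization of Besov balls, as in [3], to a mass constraint shared by many functions.

**Lemma A.3.** *Let $u_1,\dots,u_d\in\mathcal G$ satisfy $\sum_j\|u_j\|_1\le4$. There are functions $\bar u_j$ such that:*

*(i) $\sum_j\|u_j-\bar u_j\|_2^2\lesssim\delta$, and $\|\bar u_j\|_1\lesssim\|u_j\|_1\log(eN)$ for each $j$;*

*(ii) the $\bar u_j$ are sums of $O(N)$ terms $P1_Q$ in total, each with $\sup_Q|P|\lesssim1$ and $|Q|\gtrsim\lambda$;*

*(iii) $(\bar u_1,\dots,\bar u_d)$ belongs to a set of cardinality $e^{O(N\ell)}$ that does not depend on the $u_j$.*

*Proof.* Expand each $u_j$ by Lemma A.2. Put
$$z_{j,k,Q}=a_{j,k,Q}\sqrt{v_k/\lambda},\qquad W_k=\sum_{j,Q}\log(1+z_{j,k,Q}^2),\qquad \eta_k=\frac{v_k}{v_*}\wedge\frac{v_*}{v_k}.$$
For each fixed $\kappa>0$ we have $\sum_k\eta_k^\kappa\lesssim1$.

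*Step 1: $W_k\lesssim N\eta_k^\kappa$ for some fixed $\kappa>0$.* Fix $k$ and write $\rho=v_k/v_*$. By Lemma A.2 and Jensen's inequality, for finite $b\in(0,p]$,
$$\begin{gathered}\sum z\lesssim N\frac{a_*}{\delta}\rho^{-1/2},\qquad \max z\lesssim\frac{v_*^\beta}{a_*}\rho^{\beta+1/2},\\ \sum z^b\lesssim N\Lambda\Big(\frac{v_*^\alpha}{a_*}\Big)^b\rho^{\,b(\alpha+1/2)-1}.\end{gathered}$$
Sums and maxima here run over $(j,Q)$. We use Lemma A.1(i) and the inequality $\log(1+z^2)\lesssim z^b$, valid for fixed $0<b\le2$.

Suppose first that $d\le d_1$. Then $\sum z^b\lesssim N\rho^{\,b(\alpha+1/2)-1}$. For $\rho\le1$, take $b=p\wedge2$, which makes the exponent positive by (A1). For $\rho\ge1$, take $b=1/(2\alpha+1)\le p\wedge2$, which makes it $-1/2$.

Now suppose that $d>d_1$. The bound $\sum z\lesssim N\rho^{-1/2}$ handles $\rho\ge1$. For $\rho\le1$ there are two cases.

- If $\delta=\delta_3$, then $\beta>0$ because $\delta<1$, and $a_*=v_*^\beta$. Thus $\sum z^2\le(\max z)\sum z\lesssim N\rho^\beta$.
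- Otherwise $\delta=\delta_2<\delta_3$, so $p<\infty$ and $\sum z^p\lesssim N\rho^{\,p(\alpha+1/2)-1}$. This suffices for $p\le2$. For $p>2$, Hölder's inequality gives
$$\sum z^2\le\Big(\sum z\Big)^{\frac{p-2}{p-1}}\Big(\sum z^p\Big)^{\frac1{p-1}}\lesssim N\rho^{\,p\alpha/(p-1)}.$$

*Step 2: rounding.* Express each $P_{j,k,Q}$ in the monomial basis transplanted affinely from $[0,1]^t$ to $Q$. Round its coefficients toward zero to integer multiples of $\sqrt{\lambda/v_k}$. Let $\mathbf w_{j,k,Q}$ be the resulting integer vector, and let $\bar u_j$ be the sum of the rounded terms.

Rounding one term causes squared $L^2$ error $O(\lambda(z^2\wedge1))$. Level $k$ therefore contributes squared error $O(\lambda W_k)=O(\delta\eta_k^\kappa)$. The triangle inequality over levels gives the first part of (i).

We have $\|\mathbf w_{j,k,Q}\|_\infty\lesssim z_{j,k,Q}$, so a nonzero term has $z\gtrsim1$. There are thus $O(W_k)$ such terms at level $k$, and they occur only when $v_k\gtrsim\lambda$. Each rounded polynomial has size $O(a_{j,k,Q})$, and only $O(\log(e/\lambda))=O(\log(eN))$ levels occur. This proves (ii) and the rest of (i).

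*Step 3: counting.* Assign to each finitely supported integer array the cost
$$c(\mathbf w)=\sum_{\mathbf w_{j,k,Q}\ne0}\Big\{3\ell+2\log(1/\eta_k)+2\sum_i\log(1+|\mathbf w_{j,k,Q,i}|)\Big\}.$$
Our array has cost $O(\sum_kW_k\{\ell+\log(1/\eta_k)\})=O(N\ell)$. Level $k$ has $d/v_k\le Ne^{3\ell}/\eta_k$ positions, by Lemma A.1(ii). Summing over all arrays,
$$\sum_{\mathbf w}e^{-c(\mathbf w)}\le\prod_k\big(1+Ce^{-3\ell}\eta_k^2\big)^{d/v_k}\le e^{O(N)} .$$
Hence only $e^{O(N\ell)}$ arrays have cost $O(N\ell)$. $\square$

### A.3 From factors to products

Summing the errors of individual factors would lose a power of their number. Taking logarithms is also unavailable, since factors may vanish. The following inequality avoids both problems. Let $\phi(y)=\log(y\vee\frac12)$, which is $2$-Lipschitz.

**Lemma A.4.** *For finitely many $y_j,\hat y_j\in[0,1]$ and $\gamma\in\mathbb R$, put*
$$Z=\gamma+\sum_j\{\phi(\hat y_j)-\phi(y_j)\},\qquad V=\Big(\sum_j(y_j-\hat y_j)^2\Big)^{1/2}.$$
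*Then*
$$\Big|\prod_jy_j-\min\Big\{1,\,e^\gamma\prod_j\hat y_j\Big\}\Big|\le2|Z|+4V .$$

*Proof.* The left side is at most one, so we may assume $|Z|\le1$ and $V\le1/4$. Write $y=e^{\phi(y)}\chi(y)$ with $\chi(y)=1\wedge2y$, and put $A=\sum_j\phi(y_j)\le0$. The left side is at most
$$|e^Z-1|+e^A\Big|\prod_j\chi(y_j)-\prod_j\chi(\hat y_j)\Big| .$$
The first term is at most $2|Z|$.

Let $b$ be the number of indices with $y_j\wedge\hat y_j<1/2$. Only these affect the two products, so the products differ by at most $2\sqrt b\,V$. Each such index has $y_j\le3/4$, so $e^A\le(3/4)^b$. Since $(3/4)^b\sqrt b\le1$, the claim follows. $\square$

**Lemma A.5.** *Under (A1) and (A2), every $f\in\mathcal M_d$ has an approximant*
$$\bar f(x)=\prod_{i\in\mathcal I}\min\Big\{1,\ e^{\gamma_i}\prod_{j\in J_i}\big(1-\hat u_j(x_{I_j})\big)\Big\}\tag{2}$$
*with $\|f-\bar f\|_{L^2(\nu)}^2\lesssim\delta$ and the following properties.*

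*(i) $|\mathcal I|\lesssim\log(eN)$. Within each $J_i$ the tuples are disjoint, and*
$$|\gamma_i|+\sum_{j\in J_i}\|\hat u_j\|_1\lesssim\log(eN).$$

*(ii) Each $\hat u_j$ is $\mathrm{clip}_{[0,1]}$ of a nonempty sum of terms $P1_Q$. There are $O(N)$ terms in total, each with $\sup_Q|P|\lesssim\log^2(eN)$ and $|Q|\gtrsim\lambda$.*

*(iii) $\bar f$ belongs to a set $\mathcal F$ with $\log|\mathcal F|\lesssim n\delta$ that depends on neither $f$ nor $\nu$.*

*Proof. Step 1: disjoint tuples and batches.* Each tuple meets at most $t(\Gamma-1)$ others. Greedy coloring therefore writes $f$ as a product of at most $t\Gamma$ functions, each having disjoint tuples. For $[0,1]$-valued functions, the error of a product is at most the sum of the errors. It thus suffices to treat disjoint tuples, in which case $m\le d$.

Put $u_j=1-g_j\in\mathcal G$. Cut $[m]$ into consecutive batches $J_1,J_2,\dots$ such that $\sum_{j\in J_i}\|u_j\|_1$ is at most $2$, and is at least $1$ except possibly in the last batch. Let $F_i$ be the product of the factors in $J_i$.

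By (A2)(a), the conditional density of any $k$ coordinates, given any set of other coordinates, lies in $[R^{-k},R^k]$. In particular, the conditional mean of $g_j(X_{I_j})$ given all other coordinates is at most $1-R^{-t}\|u_j\|_1$. Integrating out one tuple at a time gives
$$\mathbb E_\nu[F_1\cdots F_{i-1}\Psi]\le e^{-(i-1)/R^t}\,\mathbb E_\nu\Psi\tag{3}$$
for every $\Psi\ge0$ that depends only on the coordinates of batch $i$.

*Step 2: one batch.* Set $G=\lceil R^t\log(1/\delta)\rceil$, which is $O(\log(eN))$ by Lemma A.1(ii). Apply Lemma A.3 to the functions $u_j/i^2$, for $j\in J_i$ and $i\le G$, padded with zeros. Their total mass is at most $2\sum_ii^{-2}<4$. Put $\hat u_j=\mathrm{clip}_{[0,1]}(i^2\bar u_j)$. Then
$$\sum_{j\in J_i}\|u_j-\hat u_j\|_2^2\lesssim i^4\delta,\qquad\sum_{j\in J_i}\|\hat u_j\|_1\lesssim\log(eN).$$

Let $e_j=\phi(1-\hat u_j)-\phi(1-u_j)$, and let $\gamma_i$ be a multiple of $\sqrt\delta$ nearest to $-\sum_{j\in J_i}\mathbb E_\nu e_j(X_{I_j})$. This centering plays the role of the debiasing step for sums in [2]. Since $|e_j|\le2|u_j-\hat u_j|$, we have $|\gamma_i|\lesssim\log(eN)$.

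Let $\hat F_i$ be the $i$th minimum in (2). Apply Lemma A.4 pointwise, bounding the variance of $Z$ by (A2)(b) and the mean of $V^2$ by (A2)(a). This gives
$$\|F_i-\hat F_i\|_{L^2(\nu)}\lesssim i^2\sqrt\delta .$$

*Step 3: all batches.* Put $\hat F_i=1$ for $i>G$. Telescoping gives $|f-\bar f|\le\sum_iF_1\cdots F_{i-1}|F_i-\hat F_i|$. By (3) and $F_i^2\le F_i$,
$$\|f-\bar f\|_{L^2(\nu)}\lesssim\sqrt\delta\sum_{i\le G}i^2e^{-(i-1)/(2R^t)}+\sum_{i>G}e^{-(i-1)/(2R^t)}\lesssim\sqrt\delta .$$
Delete from (2) the factors with $\bar u_j=0$, which equal one. Properties (i) and (ii) now hold.

*Step 4: counting.* There remain $K\lesssim d\wedge N$ factors. The function $\bar f$ is determined by $(\bar u_j)$, the $K$ remaining tuples, the batch boundaries among them, and the $\gamma_i$. The logarithm of the number of choices is
$$O\big(N\ell+(d\wedge N)\log d+\log^2(eN)\big).$$
By Lemma A.1(iii), this is $O(N\ell)=O(n\delta)$. $\square$

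## B Properties of ReLU networks for long products

The approximant (2) may have of order $N$ factors. A binary tree of standard multiplication networks would need depth of order $(\log N)^2$, which can exceed the depth of the prior. We instead use truncated inclusion–exclusion, a device familiar from the approximation of product distributions [7].

**Lemma B.1.** *Let $\bar f$ be as in Lemma A.5, with $N\ge2$. There is a ReLU network $f_{\hat\theta}$ with values in $[0,1]$, depth $O(\log N)$, width $O(N)$, and $O(N\log N)$ nonzero parameters, all in $[-1,1]$, such that $\|f_{\hat\theta}-\bar f\|_{L^2(\nu)}^2\lesssim\delta$.*

*Proof.* Say that a map has *cost* $K$ if a network computes it with depth $O(\log N)$, width $O(K)$, and $O(K\log N)$ nonzero parameters in $[-1,1]$. Values can be passed between layers as pairs $(z_+,z_-)$. Costs therefore add under parallelization and under a bounded number of compositions. We use two building blocks.

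**(N1)** An affine map with $K$ nonzero coefficients of size $N^{O(1)}$ has cost $K$. To see this, divide the coefficients by a power of two and double the outputs $O(\log N)$ times, each time by adding two copies. In particular, clipping to an interval with endpoints of size $N^{O(1)}$ has cost one.

**(N2)** Consider a polynomial of bounded degree in a bounded number of variables, with coefficients and arguments of size $N^{O(1)}$. For each fixed $A$, it can be approximated uniformly within $N^{-A}$ at cost one. This follows from (N1) and [16, Lemma A.2]. That lemma gives a network $[0,1]^2\to[0,1]$ of depth $b+4$ and width $6$, with parameters in $[-1,1]$, that approximates multiplication within $2^{-b}$.

We now build three stages, each accurate to an arbitrarily large fixed power of $1/N$.

*Stage 1: the factors.* In each term $P1_Q$, replace the indicator of each side of $Q$ by a trapezoid with ramps of length $N^{-A}$. Apply (N2) to the product of $P$ and the $t$ trapezoids. This is permitted because the sides of $Q$ are $\gtrsim\lambda\ge N^{-(2\alpha+1)}$, so $P$ has coefficients of size $N^{O(1)}$. The ramps have $\nu$-probability $O(N^{-A})$ per term. Summing and clipping approximates all the $\hat u_j$ in $L^1(\nu)$ at cost $N$.

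*Stage 2: bundles.* Partition each $J_i$ into bundles. An index with $\|\hat u_j\|_1>N^{-1/3}$ forms a bundle by itself. Group the others into bundles of total mass at most $2N^{-1/3}$, all but one having mass at least $N^{-1/3}$. By Lemma A.5(i), there are $O(N^{1/3}\log^2N)$ bundles altogether.

For a bundle $B$ of the second kind, put $y_j=\hat u_j(X_{I_j})$, and let $E_l$ be the $l$th elementary symmetric polynomial in $(y_j)_{j\in B}$. Bonferroni's inequality gives
$$\Big|\prod_{j\in B}(1-y_j)-\sum_{l<k}(-1)^lE_l\Big|\le E_k .$$
The tuples in $B$ are disjoint, so (A2)(a) gives $\mathbb E_\nu E_k\le(2R^tN^{-1/3})^k$. A fixed large $k$ therefore suffices.

By Newton's identities, the truncated sum is a fixed polynomial in the power sums $\sum_{j\in B}y_j^l$, $1\le l<k$. By (N1) and (N2), it can be approximated at cost $|B|$. Clip the result to $[0,1]$. The total cost of this stage is $N$.

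*Stage 3: products of bundles.* For $\tau=N^{-A}$ and numbers $y_B\in[0,1]$,
$$\tau\vee\prod_By_B=\exp\Big(\mathrm{clip}_{[\log\tau,0]}\sum_B\log\mathrm{clip}_{[\tau,1]}y_B\Big).$$
For any function $h$ and knots $z_0<\dots<z_K$,
$$h(\mathrm{clip}_{[z_0,z_K]}z)=h(z_0)+\sum_{l=1}^K\big\{h(\mathrm{clip}_{[z_{l-1},z_l]}z)-h(z_{l-1})\big\}.$$
For the logarithm, take geometric knots with ratio at most $1+N^{-1/3}$. For the exponential, take equally spaced knots with gap at most $N^{-1/3}$. In both cases $K=O(N^{1/3}\log N)$ suffices, and the Taylor polynomial of degree $k$ has error at most $N^{-k/3}$ on each piece.

Each logarithm or exponential thus has cost $N^{1/3}\log N$. In this way, multiply the bundles within each $J_i$, then multiply by $e^{\gamma_i}\le N^{O(1)}$ and clip. Multiply the results over $i\in\mathcal I$ by the same method, and clip again. The total cost is $O(N^{2/3}\log^3N)=O(N)$.

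*Total error.* The exact maps used after Stage 1, including the truncated sums, are Lipschitz with constants $N^{O(1)}$ on their clipped domains. Their network approximations are uniform on those domains, and the Bonferroni error is evaluated at the exact values $\hat u_j$. We may therefore choose the accuracy exponents successively, from the last operation to the first, so that the total $L^1(\nu)$ error is $O(N^{-(2\alpha+1)})$. This is $O(\delta)$ by Lemma A.1(ii). Both functions take values in $[0,1]$, so the squared $L^2(\nu)$ error is no larger. $\square$

## C Proofs of the main results

### C.1 Proof of Theorem 3.2(i)

If $\delta=1$, take $\hat f=0$. Otherwise, let $\hat f$ be a least squares estimator over the set $\mathcal F$ of Lemma A.5. For a finite uniformly bounded class, a bounded regression function and Gaussian noise, the oracle inequality [16, Lemma 4] gives
$$\mathbb E\|\hat f-f_0\|^2_{L^2(P_X)}\lesssim\min_{f\in\mathcal F}\|f-f_0\|^2_{L^2(P_X)}+\frac{1+\log|\mathcal F|}{n}.$$
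Since $P_X\le R\nu$ and $n\delta=N\ell\ge1$, both terms are $O(\delta)$. $\square$

### C.2 Proof of Theorem 3.2(ii)

*Construction.* Fix $m=\lfloor d/t\rfloor$ disjoint tuples. Let $\Lambda'$ be the power of two in $[4\Lambda,8\Lambda)$. By Lemma A.1(ii), $\Lambda'\ge4\vee e^\ell$. Let $k$ be the first level with $v:=v_k\le v_*/(1600t)$. Then $v\asymp v_*$.

List the $m/v$ pairs $(j,Q)\in[m]\times\mathcal Q_k$ in increasing order of $j$. From the start of the list, form $K=\lfloor m/(v\Lambda')\rfloor$ consecutive groups of $\Lambda'$ pairs. Then $K\ge100$ and $K\asymp N$.

Fix a nonzero smooth function $\psi:[0,1]^t\to[0,1]$ whose support lies in the interior and has measure at most $1/2$. Let $\psi_Q$ be its affine copy on $Q$. Put $a=c_0a_*$, where $c_0\in(0,1)$ is a small constant. A word $\omega\in[\Lambda']^K$ selects one pair from each group. Define
$$u_j^\omega=a\sum_{Q:\,(j,Q)\text{ selected}}\psi_Q,\qquad g_j^\omega=1-u_j^\omega,\qquad f_\omega(x)=\prod_jg_j^\omega(x_{I_j}).$$

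Both $\Lambda'$ and $1/v$ are powers of two. Consequently, either every factor has exactly $1/(v\Lambda')$ bumps, or exactly $K$ factors have one bump and the others have none. In either case, $\int f_\omega$ does not depend on $\omega$. Moreover,
$$\sum_j\|u_j^\omega\|_1\le Kva\lesssim c_0Nv_*a_*\le c_0,$$
so $\int f_\omega\ge1/2$ when $c_0$ is small.

*Smoothness.* Each $u_j^\omega$ is supported on a set of measure at most $\mu=\Lambda^{-1}\vee v_*$. Its $r$th differences are supported on sets of measure at most $(r+1)\mu$. Bounding them either by the supremum of the function or by its $r$th derivatives gives
$$w_{k'}(u_j^\omega)\lesssim a\mu^{1/p}\min\big\{1,\,2^{-(k'-k)r/\overline s}\big\}.$$
Since $r>\overline s$, it follows that
$$\|u_j^\omega\|^*\lesssim a\mu^{1/p}2^k\lesssim c_0a_*v_*^{-\alpha}\mu^{1/p}\le c_0,$$
where the last step uses Lemma A.1(i). Thus $f_\omega\in\mathcal M_d$ for small $c_0$.

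*Distances.* If $\omega$ and $\omega'$ differ in $h$ positions, then
$$\mathsf d^2:=\sum_j\|u_j^\omega-u_j^{\omega'}\|_2^2=2ha^2v\|\psi\|_2^2 .$$
We claim that
$$\mathsf d^2/8\le\|f_\omega-f_{\omega'}\|_2^2\le64\,\mathsf d^2.\tag{4}$$

For the upper bound, apply Lemma A.4 with $\gamma=0$. Both words select $K$ bumps, so $Z$ has mean zero. Its summands are independent, so $\|Z\|_2\le2\mathsf d$. Also $\|V\|_2=\mathsf d$.

For the lower bound, the spaces of mean-zero functions of $x_{I_j}$ are mutually orthogonal. Projecting onto them and using $\int f_\omega=\int f_{\omega'}\ge1/2$ gives
$$\|f_\omega-f_{\omega'}\|_2^2\ge\frac14\sum_j\Big\|\frac{g_j^\omega}{\int g_j^\omega}-\frac{g_j^{\omega'}}{\int g_j^{\omega'}}\Big\|_2^2 .$$
If the two $j$th factors have equally many bumps, their integrals agree, and the summand is at least $\|u_j^\omega-u_j^{\omega'}\|_2^2$. Otherwise one factor equals $1$ and the other equals $1-u$ for a single bump $u$. The summand is then at least $\mathrm{Var}(u)\ge\|u\|_2^2/2$, because the support of $u$ has measure at most $1/2$. This proves (4).

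*Testing.* A Hamming ball of radius $K/8$ contains at most $2^K(\Lambda')^{K/8}\le(\Lambda')^{5K/8}$ words. Hence there is a $K/8$-separated set $\Omega$ with $\log|\Omega|\ge\frac38K\log\Lambda'$.

By (4), the corresponding functions have squared distances $\gtrsim c_0^2Kva_*^2\asymp c_0^2\delta$. The Kullback–Leibler divergences between their data distributions satisfy
$$\frac{n\|f_\omega-f_{\omega'}\|_2^2}{2\sigma_0^2}\lesssim c_0^2Kn\lambda\le c_0^2K\ell\le c_0^2K\log\Lambda' .$$
For small $c_0$, Fano's inequality shows that every test of $\omega\in\Omega$ has average error probability at least $1/2$. Decoding an estimator to the nearest $f_\omega$ proves the claim. $\square$

### C.3 Proof of Corollary 3.3

By Theorem 3.2, the minimax risk has order $\delta$. If $\beta>0$, then $\lambda\le\delta\le\lambda^{\beta/(2\beta+1)}$, and $\lambda\to0$ exactly when $\log d=o(n)$.

Let $\beta=0$. If $d=o((n/\log n)^{\alpha p})$, then $\ell\lesssim\log n$ and $\delta\le\delta_2\to0$. Otherwise $d\gtrsim(n/\log n)^{\alpha p}$ along a subsequence. Since $\alpha p>\alpha/(2\alpha+1)$, eventually $d>d_1$ and $\ell\gtrsim\log n$ along it. There $d\lambda^{\alpha p}\gtrsim1$, so $\delta=\delta_2\wedge1\gtrsim1$. $\square$

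### C.4 Proof of Theorem 3.7

We use the general contraction theorem [8, Theorem 8.9]; see [12, Lemma A.1] for its specialization to this model. Let $\bar\epsilon_n\to0$ and $n\bar\epsilon_n^2\to\infty$. The posterior contracts at rate $\bar\epsilon_n$ if:

- (a) the set $\{\|f-f_0\|_{L^2(P_X)}+|\sigma-\sigma_0|\le3\bar\epsilon_n\}$ has prior mass at least $e^{-O(n\bar\epsilon_n^2)}$;
- (b) for every $C'>0$, there are sets $\mathcal F_n$ with $\Pi(f\notin\mathcal F_n)\le e^{-C'n\bar\epsilon_n^2}$ for large $n$, whose sup-norm metric entropy at radius $\bar\epsilon_n$ is $O(n\bar\epsilon_n^2)$.

The proof of this criterion uses Hellinger tests and Kullback–Leibler bounds whose constants depend only on $\underline\sigma$, $\overline\sigma$ and the bound $|f|\le1$. It therefore allows $d$, $P_X$ and $f_0$ to vary with $n$.

*Approximation.* Since $\lambda\le\delta\to0$, Lemma A.1(ii) gives $N\to\infty$. Apply Lemmas A.5 and B.1. For large $C_L$, the resulting network has depth less than $L$, and we extend it to depth $L$ by passing its nonnegative output through single neurons. We obtain $\hat\theta$ with $\|\hat\theta\|_\infty\le1$, width $D_0\asymp N$, at most $S_0\asymp N\log n$ nonzero entries, and
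$$\|f_{\hat\theta}-f_0\|_{L^2(P_X)}^2\lesssim\delta .$$
For large $n$, $S_0$ is at most the number $T$ of parameters of this architecture.

Put $H=(\log n)^2+\log d$ and $\bar\epsilon_n^2=S_0H/n$. We have $\log d\le\ell+\log n$ and, for large $n$, $\ell\le H$. Since $n\delta=N\ell$, it follows that
$$\delta=o(\bar\epsilon_n^2),\qquad\bar\epsilon_n^2\lesssim\delta(\log n)^3=\epsilon_n^2 .$$
It suffices to verify (a) and (b).

Suppose $\theta,\theta'$ have the same architecture, are supported on a common set of $S\ge1$ positions, and have entries bounded by $B\ge1$. The activations in layer $l$ are then bounded by $(BS)^l$, and each layer is $BS$-Lipschitz in the maximum norm. Changing one layer at a time gives
$$\|f_\theta-f_{\theta'}\|_\infty\le(L+1)(BS)^{L+1}\|\theta-\theta'\|_\infty .\tag{5}$$

*Verification of (a).* By (1),
$$-\log\pi_D(D_0)-\log\pi_S(S_0)\lesssim S_0H .$$
A given set of $S_0$ positions containing the support of $\hat\theta$ is selected with probability at least $T^{-S_0}$, and $\log T\lesssim\log d+\log n$.

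By (5), it suffices that each selected parameter lie in $[-1,1]$ and within $\bar\epsilon_n/\{(L+1)S_0^{L+1}\}$ of its value in $\hat\theta$. By (B), this has probability at least $e^{-O(S_0(\log n)^2)}$. Finally, $|\sigma-\sigma_0|\le\bar\epsilon_n$ has probability $\gtrsim\bar\epsilon_n\ge n^{-1/2}$. Multiplying these bounds gives (a).

*Verification of (b).* For a large constant $A$, let $\mathcal F_n$ contain the clipped networks with $D\le n^2$, at most $AS_0$ nonzero parameters, and $\|\theta\|_\infty\le n$. Count the widths and supports, and discretize the parameters using (5). The entropy is $O(AS_0H)$, as required.

The events $\{D>n^2\}$ and $\{S\le AS_0,\ \|\theta\|_\infty>n\}$ have prior probability at most $e^{-cn}$ for large $n$. This is negligible because $\bar\epsilon_n\to0$.

It remains to bound the tail of $S$. We have $(\log S_0)^2+\log d\gtrsim H$. This is clear if $\log d\ge(\log n)^2$. If $\log d\lesssim(\log n)^2$, then $\lambda\lesssim(\log n)^2/n$, and Lemma A.1(ii) gives $\log S_0\gtrsim\log n$. The normalizing sum of $\pi_S$ is at least $d^{-c_S}$. Hence, for large $n$,
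$$\Pi(S>AS_0)\lesssim d^{c_S}\exp\big[-c_SAS_0\{(\log S_0)^2+\log d\}\big]\le e^{-cAS_0H},$$
with $c>0$ independent of $A$. Taking $A$ large proves (b).

If $\log d\lesssim(\log n)^2$, then $H\asymp(\log n)^2\asymp(\log S_0)^2$. The same bounds then hold without the term $\log d$ in (1), which proves the last assertion. $\square$
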